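# Stochastic Generalized Lotka–Volterra Model with Exponentially Many Species and Non-Vanishing Sampling Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microbial time series contain many taxa and are sampled coarsely. The asymptotic theory of Xu et al. (2020) for the stochastic generalized Lotka–Volterra (SGLV) model requires a fixed number $N$ of species and sampling intervals that vanish faster than $1/T$, where $T$ is the length of the study. We remove both requirements for communities in which each species is directly affected by a bounded number of others. For arbitrary bounded sampling intervals, we estimate all parameters with maximal error of order $(\log N/T)^{1/2}$, which is optimal even under continuous observation. When $\log N=o(T^{1/2})$ and the non-zero interactions are detectable, a refitted estimator is asymptotically normal at rate $T^{1/2}$. If the intervals also tend to zero, however slowly, a further step is efficient. No reversibility or small-noise condition is needed.

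## 1 Introduction

A longitudinal microbiome study typically records hundreds of taxa at time points that are days apart. Its aim is to learn which taxa affect which, and how strongly. A theory for such data should let the number of taxa exceed the number of samples, and should not ask the samples to be close in time.

Xu et al. (2020) estimated the SGLV model by maximizing the Euler approximation to the likelihood. Their main result, Theorem 2, takes $N$ fixed. It gives consistency when the largest sampling interval $\Delta_{\max}$ tends to zero, and efficient asymptotic normality when $T\Delta_{\max}\to0$. They left two problems open: $N$ larger than the sample size, and intervals that do not tend to zero. For fixed $N$, Ramirez Osorio (2026) has since characterized ergodicity under Volterra–Lyapunov stability, building on Hening and Nguyen (2018). Capitán et al. (2026) have studied estimation under measurement noise.

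For general diffusions of fixed dimension, Kessler (1997) relaxed the sampling condition by higher-order corrections. Nguyen (2026) proved efficiency of the exact maximum likelihood estimator for Lipschitz drift and polynomially decaying intervals. At a fixed interval one can use martingale estimating functions (Bibby and Sørensen, 1995). Identifiability must then be checked separately, and it can fail even for linear systems (Phillips, 1973).

In high dimension, sparse linear drifts are treated by Bento et al. (2010), Gaïffas and Matulewicz (2019) and Dexheimer and Jeszka (2026). Nonlinear drifts under continuous observation are treated by Ciołek et al. (2022) and Marushkevych et al. (2025). The closest work is Amorino et al. (2024), on the Lasso for discretely observed diffusions. They assume a Lipschitz, strongly monotone drift and a restricted eigenvalue condition. Their error bound contains a discretization term, which is negligible when $NT\Delta_{\max}\to0$ and does not vanish at a fixed interval. The SGLV drift is neither Lipschitz nor strongly monotone.

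We make three contributions. First, we obtain the minimax rate $(\log N/T)^{1/2}$ for every $N$ and all bounded sampling intervals, with no assumption on a Gram matrix or a mixing rate. Second, we prove asymptotic normality, with a consistent variance estimator, for the same sampling schemes and $\log N=o(T^{1/2})$. This is the main result, and it treats the two open problems simultaneously. We know of no earlier theorem of this kind for a nonlinear, non-reversible diffusion. Third, we recover the efficient limit of Xu et al. (2020) in this high-dimensional setting under $\Delta_{\max}\to0$ alone.

Section 2 gives the model, the properties of its solution and the estimators. Section 3 states the theorems, and Section 4 discusses their limits. Proofs are in Appendices A and B.

## 2 Methodology

We first fix notation. Inequalities, absolute values and scalar functions act entrywise, and $\circ$ is the entrywise product. We write $\|\cdot\|$ for the largest absolute entry, $|v|_1=\sum_j|v_j|$, $\|\cdot\|_{\rm row}$ for the largest absolute row sum, and $\|\cdot\|_p$ for the $L^p$ norm. For a path $f$, the vector $f^*$ has entries $\sup_t|f_k(t)|$, taken over the interval under discussion. For a measure $\nu$, put $\nu(g)=\int g\,d\nu$. Three arbitrary numbers $s\ge2$, $K\ge4$ and $D\ge1$ are fixed. The positive constants $c,C$ depend only on them, and $C_p$ depends also on $p$.

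### 2.1 Model

The abundances satisfy
$$dx_k=x_k\Big(r_k+\sum_{l=1}^Na_{kl}x_l\Big)dt+\sigma_kx_k\,dB_k,\qquad k=1,\dots,N,$$
where $B$ is a standard Brownian motion for a filtration $(\mathcal F_t)$. With $u=\log x$, $R_k=r_k-\sigma_k^2/2$ and $A=(a_{kl})$, this becomes
$$u(t)=u(0)+Rt+\sigma\circ B(t)+A\int_0^te^{u(\tau)}d\tau.\tag{1}$$
The parameter is $\theta=(R,A,\sigma^2)$, with true value $\theta^0$. We observe $x$ at deterministic times $0=t_0<\dots<t_n=T$. Put $\Delta_i=t_{i+1}-t_i$ and $z_{i,k}=u_k(t_{i+1})-u_k(t_i)$ for $0\le i<n$.

### 2.2 Solution Properties

We impose the following conditions on the true model.

**Assumption 1.** Each row of $A$ has at most $s$ non-zero entries. Also $|a_{kl}|\le K$, $|R_k|\le K$ and $K^{-1}\le\sigma_k^2\le K$.

**Assumption 2.** There is $d\in(0,K]^N$ with $a_{kk}d_k+\sum_{l\ne k}|a_{kl}|d_l\le-1$ for all $k$.

**Assumption 3.** The entries of $\tilde x=-A^{-1}R$ lie in $[K^{-1},K]$.

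**Assumption 4.** The initial value is positive and independent of $B$, with $E\{e^{x_k(0)/K}+x_k(0)^{-1/K}\}\le K$ for all $k$. Also $\Delta_{\max}\le D$.

Assumption 2 is weighted diagonal dominance, so $A$ is invertible. Interactions may have either sign, and one species may affect arbitrarily many others. Remark 3 shows that the assumptions of Xu et al. (2020) imply these.

Let $\Theta$ be the compact set of parameters satisfying Assumptions 1 and 2 with $2K$ in place of $K$. A *pattern* is a family $\mathcal S=(S_1,\dots,S_N)$ of sets of species with $k\in S_k$ and $|S_k|\le s$. Let $\Theta_{\mathcal S}$ consist of the $\theta\in\Theta$ with $a_{kl}=0$ for $l\notin S_k$. Its coordinates are $R_k$, $\sigma_k^2$ and $a_{kl}$ for $l\in S_k$. Put $S_k^1=S_k$ and $S_k^{i+1}=\bigcup_{j\in S_k^i}S_j$. Finally, define
$$M_{kk}=|a_{kk}|,\qquad M_{kl}=-|a_{kl}|\quad(l\ne k),\qquad W=I+|A|M^{-1}.$$

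**Proposition 1.** *Let $\theta\in\Theta_{\mathcal S}$.*

*(a) $M^{-1}\ge0$, $\|M^{-1}\|_{\rm row}+\|W\|_{\rm row}\le C$, and $\sum_{l\notin S_k^i}W_{kl}\le Ce^{-ci}$.*

*(b) Let $f$, $\zeta$ and $\xi\ge0$ be continuous on $[0,t]$, with $\zeta=f+A\int_0^\cdot\xi\circ\zeta$. Then $(\int_0^\cdot\xi\circ\zeta)^*\le M^{-1}f^*$ and $\zeta^*\le Wf^*$. In particular, if $u=f+A\int_0^\cdot e^u$ and $u'=f'+A\int_0^\cdot e^{u'}$, then*
$$\Big\{\int_0^\cdot(e^u-e^{u'})\Big\}^*\le M^{-1}(f-f')^*,\qquad (u-u')^*\le W(f-f')^*.\tag{2}$$

*(c) Two solutions of (1) with the same Brownian increments after time $a$ satisfy $\int_a^\infty|x-x'|\,dt\le M^{-1}|u(a)-u'(a)|$.*

Part (b) adapts the Lipschitz estimate of Harrison and Reiman (1981), viewing (1) as a Brownian motion with soft reflection (see Tang, 2018). Part (c) uses the classical Lyapunov function $|\log x-\log x'|$ (Gopalsamy, 1985).

**Proposition 2.** *For $\theta\in\Theta$, equation (1) has a unique global solution. Under Assumptions 1, 2 and 4, there are $c_0,C_0>0$ depending only on $(s,K,D)$ such that, for all $k$, $t\ge0$ and $\tau\ge1$,*
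$$Ee^{c_0x_k(t)}\le C_0,\qquad E\{e^{c_0x_k(t+\tau)}\mid\mathcal F_t\}\le C_0.$$

### 2.3 Parameter Estimation

Let $z(t)=u(t)-u(0)$ for the solution with parameter $\theta$ started at the point $x$. Put $m_{k,q}(t,x;\theta)=Ez_k(t)^q$ for $q=1,2$.

Suppose that all species in a large upstream neighbourhood of $k$ are rare. Those close to $k$ then behave almost as independent geometric Brownian motions, even over a long interval, and $m_{k,q}$ reveals row $k$ of the parameter. The noise produces such states with a frequency that does not decay with $N$. Since the neighbourhood is unknown, we try all small sets, as Bresler et al. (2013) do for Markov random fields.

An integer $\varrho\ge3$ and a small $\epsilon>0$, depending only on $(s,K,D)$, are chosen in Appendix A. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. Let $\mathcal G$ consist of the functions
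$$g_U(x)=\prod_{j\in U}\chi(x_j/\epsilon^3),\qquad g_{U,l}(x)=\chi(x_l/\epsilon)\{1-\chi(x_l/\epsilon^2)\}\,g_{U\setminus\{l\}}(x),$$
where $|U|\le s_0:=2s^\varrho$ and $l\in U$. For $k\le N$, $g\in\mathcal G$ and $q=1,2$, define the martingale estimating function
$$\Psi_{k,g,q}(\theta)=\frac1T\sum_ig(x(t_i))\{z_{i,k}^q-m_{k,q}(\Delta_i,x(t_i);\theta)\}.$$

Given a pattern, put $U_k=S_k^\varrho$. The subvector $\Psi_{\mathcal S}$ has one component for each coordinate of $\Theta_{\mathcal S}$. It uses the index $(k,g_{U_k},1)$ for $R_k$, the index $(k,g_{U_k},2)$ for $\sigma_k^2$, and the index $(k,g_{U_k,l},1)$ for $a_{kl}$.

There are three steps, in which minimizers are chosen measurably. The use of the maximum norm follows Candès and Tao (2007) and Belloni et al. (2018).

1. Let $\hat\theta$ minimize $\|\Psi(\theta)\|$ over $\Theta$. For a threshold $\lambda_T>0$, let $\hat S_k=\{k\}\cup\{l:|\hat a_{kl}|>\lambda_T\}$.
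2. Let $\tilde\theta$ minimize $\|\Psi_{\hat{\mathcal S}}(\theta)\|$ over $\Theta_{\hat{\mathcal S}}$.
3. Put $\phi_k(x)=(1,(x_l)_{l\in\hat S_k})^\top$, $\vartheta_k=(R_k,(a_{kl})_{l\in\hat S_k})^\top$ and $\Gamma_k=T^{-1}\sum_i\Delta_i(\phi_k\phi_k^\top)(x(t_i))$. With $b_{k,1}=m_{k,1}-t(R+Ax)_k$ and $b_{k,2}=m_{k,2}-t\sigma_k^2$, define
$$\check\vartheta_k=\frac{\Gamma_k^{-1}}T\sum_i\phi_k(x(t_i))\{z_{i,k}-b_{k,1}(\Delta_i,x(t_i);\tilde\theta)\},\qquad \check\sigma_k^2=\frac1n\sum_i\frac{z_{i,k}^2-b_{k,2}(\Delta_i,x(t_i);\tilde\theta)}{\Delta_i}.$$

Without the correction $b_{k,1}$, the estimator $\check\vartheta_k$ is the Euler estimator on the selected pattern.

The next two propositions establish identifiability, uniformly in $N$. Let $\nu_n$ give mass $\Delta_i/T$ to each point $(\Delta_i,x(t_i))$, and put $p_\epsilon=\exp(-|\log\epsilon|^3)$. Call a measure $\nu\in\{\nu_n,E\nu_n\}$ *rich* if
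$$\nu(g)\ge p_\epsilon\quad(g\in\mathcal G),\qquad \nu\{(1+x_j-\epsilon^{-1/2})^+\}\le\epsilon^2p_\epsilon\quad(j\le N).$$
Write $\Phi_{k,g,q}(\theta)=\nu\{g\,t^{-1}m_{k,q}(\cdot\,;\theta)\}$, with subvector $\Phi_{\mathcal S}$. For $\nu=\nu_n$, the sum $\Psi+\Phi$ does not depend on $\theta$.

**Proposition 3.** *Under Assumptions 1–4, $\nu_n$ is rich with probability at least $1-CN^{s_0}e^{-cT}$. If $T\ge C\log 2N$, then $E\nu_n$ is rich.*

**Proposition 4.** *If $\nu$ is rich, then $\|\theta-\theta'\|\le C\|\Phi(\theta)-\Phi(\theta')\|$ for all $\theta,\theta'\in\Theta$. On $\Theta_{\mathcal S}$ the same bound holds with $\Phi_{\mathcal S}$, and $\|(\partial_\theta\Phi_{\mathcal S})^{-1}\|_{\rm row}\le C$.*

## 3 Asymptotic Theory

We begin with a finite-sample result.

**Theorem 1.** *(i) Under Assumptions 1–4, for all $N$, $T$ and $y\ge0$,*
$$P\Big\{\|\hat\theta-\theta^0\|>C\Big(\frac{\log 2N+y}T\Big)^{1/2}\Big\}\le e^{-y}.$$

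*(ii) Let $N\ge2$ and let Assumption 4 hold. For every estimator $\bar A$ based on the whole path on $[0,T]$, there is $\theta^0$ satisfying Assumptions 1–3 such that*
$$P\big[\|\bar A-A^0\|\ge c\min\{1,(\log N/T)^{1/2}\}\big]\ge1/4.$$

**Remark 1.** Uniformly consistent estimation of all entries is therefore possible exactly when $\log 2N=o(T)$. Coarse sampling affects only the constant.

For the limit theorems, $N$, $\theta^0$, the initial law and the sampling times may all change with $n$.

**Assumption 5.** $T\to\infty$, $\log N=o(T^{1/2})$, and one of the following holds.

(I) $T\lambda_T^2/\log 2N\to\infty$, and the non-zero off-diagonal entries of $A^0$ exceed $2\lambda_T$ in modulus. Then $\mathcal S$ denotes the support of $A^0$.

(II) A deterministic pattern $\mathcal S$ containing the support of $A^0$ is used in place of $\hat{\mathcal S}$.

Let $J(\theta)=-\partial_\theta\Psi_{\mathcal S}(\theta)$. For components $\alpha=(k,g,q)$ and $\beta=(k',g',q')$ of $\Psi_{\mathcal S}$, let
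$$\Sigma_{\alpha\beta}(\theta)=\nu_n\big[g\,g'\,t^{-1}\operatorname{cov}_{\theta,x}\{z_k(t)^q,z_{k'}(t)^{q'}\}\big].$$
Put $J_0=EJ(\theta^0)$, $\Sigma_0=E\Sigma(\theta^0)$ and $V=J_0^{-1}\Sigma_0J_0^{-\top}$. The estimator $\tilde V$ is formed in the same way from $J(\tilde\theta)$ and $\Sigma(\tilde\theta)$, using the pattern $\hat{\mathcal S}$.

**Theorem 2.** *Under Assumptions 1–5, $P(\hat{\mathcal S}=\mathcal S)\to1$. Let $v$ be any deterministic sequence of vectors indexed by the coordinates of $\Theta_{\mathcal S}$, with $|v|_1\le1$. Then the bounded Lipschitz distance between the law of*
$$T^{1/2}v^\top(\tilde\theta-\theta^0)$$
*and $N(0,v^\top Vv)$ tends to zero. Moreover, $v^\top(\tilde V-V)v\to0$ in probability, and*
$$c\,v_\beta^2\le v^\top Vv\le C$$
*for every drift coordinate $\beta$, that is, every $R_k$ and every $a_{kl}$ with $l\in S_k$.*

**Remark 2.** In particular, the studentized estimators of these $a_{kl}$ and of each $r_k=R_k+\sigma_k^2/2$ converge to $N(0,1)$. This gives asymptotically valid confidence intervals with, for example, $\Delta_i\equiv D$ and $N=\lfloor\exp(n^{1/3})\rfloor$.

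Let $I_k=T^{-1}\int_0^TE(\phi_k\phi_k^\top)(x(t))\,dt$, with $\phi_k$ built from $S_k$. Then $T\sigma_k^{-2}I_k$ is the Fisher information for $\vartheta_k$ when the whole path is observed and all other parameters are known. Below, $\sigma_k$ denotes the true value.

**Theorem 3.** *Suppose that Assumptions 1–5 hold and $\Delta_{\max}\to0$. Then $I_k$ eventually has eigenvalues in $[c,C]$, and $\Gamma_k-I_k\to0$ in probability. Along any sequence on which $|S_k|$ is constant,*
$$\sigma_k^{-1}T^{1/2}I_k^{1/2}(\check\vartheta_k-\vartheta_k^0)\to N(0,I),\qquad (n/2)^{1/2}\sigma_k^{-2}(\check\sigma_k^2-\sigma_k^2)\to N(0,1)$$
*in distribution. The convergence is joint over any fixed number of distinct species, with independent limits. It also holds with $r_k$ in place of $R_k$.*

**Remark 3.** We compare this with Theorem 2 of Xu et al. (2020). For a matrix $M$ with non-positive off-diagonal entries, the following are equivalent (Berman and Plemmons, 1994, Theorem 6.2.3): $Md>0$ for some $d>0$; and $PM+M^\top P$ is positive definite for some positive diagonal $P$.

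Their Assumptions 3 and 4 give $\tilde x>0$ and make $PM+M^\top P$ strictly diagonally dominant, with $P=\operatorname{diag}(c_1,\dots,c_N)$ formed from their weights. So every model they cover satisfies our assumptions, with $s=\max(N,2)$, $K$ large, and the full pattern in Assumption 5(II).

The equivalence also shows that our Assumption 2 makes $PA+A^\top P$ negative definite for some such $P$. For a fixed model, this and $\tilde x>0$ imply convergence in total variation to a stationary law $\pi$ (Ramirez Osorio, 2026, Theorem 2). By Proposition 2, $I_k\to\pi(\phi_k\phi_k^\top)$. Theorem 3 thus gives their efficient limit with $T\Delta_{\max}\to0$ weakened to $\Delta_{\max}\to0$.

Their Assumption 4 also forces $\sum_i\sigma_i^2\tilde x_i<2\max_k|a_{kk}|\tilde x_k^2$, which restricts the total noise of the community. We need neither this nor their condition $R_k>0$.

## 4 Conclusion

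For sparse, diagonally dominant SGLV communities, rate-optimal estimation and asymptotically normal inference are possible with exponentially many species and any bounded sampling intervals.

The results have several limits. The bounds $s$ and $K$ are treated as known, and $s$ does not grow. The constants are very large, because the proof relies on rare states. We give no efficient algorithm for Steps 1 and 2, and no numerical study. Inference after selection uses the minimum signal condition in Assumption 5(I). Finally, efficiency is proved only when $\Delta_{\max}\to0$. The smallest attainable variance at a fixed interval in high dimension remains to be determined.

## References

Amorino, C., Pina, F. and Podolskij, M. (2024). Sampling effects on Lasso estimation of drift functions in high-dimensional diffusion processes. arXiv:2408.08638.

Belloni, A., Chernozhukov, V., Chetverikov, D., Hansen, C. and Kato, K. (2018). High-dimensional econometrics and regularized GMM. arXiv:1806.01888.

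Bento, J., Ibrahimi, M. and Montanari, A. (2010). Learning networks of stochastic differential equations. arXiv:1011.0415.

Berman, A. and Plemmons, R. J. (1994). *Nonnegative Matrices in the Mathematical Sciences*. SIAM.

Bibby, B. M. and Sørensen, M. (1995). Martingale estimation functions for discretely observed diffusion processes. *Bernoulli* 1, 17–39.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bresler, G., Mossel, E. and Sly, A. (2013). Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM J. Comput.* 42, 563–578.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35, 2313–2351.

Capitán, J. A., Megías, A. and Sardón, C. (2026). Cotangent-lift inference of stochastic microbial dynamics. arXiv:2611.14423.

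Ciołek, G., Marushkevych, D. and Podolskij, M. (2022). On Lasso estimator for the drift function in diffusion models. arXiv:2209.05974.

Dexheimer, N. and Jeszka, N. (2026). Sparse estimation for high-dimensional Lévy-driven Ornstein–Uhlenbeck processes from discrete observations. arXiv:2603.06176.

Gaïffas, S. and Matulewicz, G. (2019). Sparse inference of the drift of a high-dimensional Ornstein–Uhlenbeck process. *J. Multivariate Anal.* 169, 1–20.

Gopalsamy, K. (1985). Global asymptotic stability in a periodic Lotka–Volterra system. *J. Austral. Math. Soc. Ser. B* 27, 66–72.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Harrison, J. M. and Reiman, M. I. (1981). Reflected Brownian motion on an orthant. *Ann. Probab.* 9, 302–308.

Hening, A. and Nguyen, D. H. (2018). Coexistence and extinction for stochastic Kolmogorov systems. *Ann. Appl. Probab.* 28, 1893–1942.

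Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. *Scand. J. Statist.* 24, 211–229.

Liptser, R. S. and Shiryaev, A. N. (2001). *Statistics of Random Processes I*. Springer.

Marushkevych, D., Pina, F. and Podolskij, M. (2025). Consistent support recovery for high-dimensional diffusions. arXiv:2501.16703.

Nguyen, D. (2026). Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675.

Phillips, P. C. B. (1973). The problem of identification in finite parameter continuous time models. *J. Econometrics* 1, 351–362.

Ramirez Osorio, J. (2026). Coexistence and extinction in stochastic Lotka–Volterra systems with Volterra–Lyapunov stable interactions. arXiv:2610.28174.

Tang, W. (2018). Exponential ergodicity and convergence for generalized reflected Brownian motion. arXiv:1806.03755.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

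Xu, L., Xu, X., Kong, D., Gu, H. and Kenney, T. (2020). Stochastic generalized Lotka–Volterra model with an application to learning microbial community structures. arXiv:2009.10922.

## Appendix A. Proof of Propositions

### Proof of Proposition 1

(a) Assumption 2 gives $a_{kk}<0$ and $|a_{kk}|d_k\ge1$, so $d_k$ and $|a_{kk}|$ lie in $[c,C]$. Write $M=M_0(I-Q)$, where $M_0$ is the diagonal part of $M$. Then $Q\ge0$ and $Qd\le d-M_0^{-1}\mathbf 1\le(1-c)d$. Hence $\|Q^i\|_{\rm row}\le C(1-c)^i$ and $M^{-1}=\sum_{i\ge0}Q^iM_0^{-1}$. Row $k$ of $|A|Q^iM_0^{-1}$ is supported in $S_k^{i+1}$, and (a) follows.

(b) Put $Y=\int_0^\cdot\xi\circ\zeta$ and $F_k=f_k+\sum_{l\ne k}a_{kl}Y_l$. Then $dY_k/dt=\xi_k(F_k-|a_{kk}|Y_k)$. So $|Y_k|$ starts at zero and cannot increase while $|a_{kk}Y_k|>F_k^*$. Therefore
$$|a_{kk}|Y_k^*\le F_k^*\le f_k^*+\sum_{l\ne k}|a_{kl}|Y_l^*.$$
This says $MY^*\le f^*$. Thus $Y^*\le M^{-1}f^*$ and $\zeta^*\le f^*+|A|Y^*\le Wf^*$. For (2), take $\zeta=u-u'$ and $\xi=\int_0^1e^{u'+\tau\zeta}d\tau$.

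(c) After time $a$, the path $u-u'$ is differentiable with derivative $A(x-x')$, and it has the same signs as $x-x'$. Hence $\frac d{dt}|u-u'|\le-M|x-x'|$ almost everywhere. Integrate and multiply by $M^{-1}$. ∎

### Proof of Proposition 2

For later use, replace $R$ by $R+\gamma$, where $\gamma\le0$ is any constant vector. Start the local solution at the point $x$, and compare it in (2) with
$$u'(t)=\min(\log x,0)+\gamma t\le0,\qquad f'=u'-A\int_0^\cdot e^{u'}.$$
Then $f-f'=(\log x)^++Rt+\sigma\circ B+A\int_0^\cdot e^{u'}$. With suprema over $[0,3D]$, we obtain
$$(z-\gamma t)^*\le2W\Xi,\qquad\int_0^{3D}x\circ e^{z}\,dt\le3D+M^{-1}\Xi,\qquad\Xi:=\log(1+x)+C(1+B^*).\tag{3}$$
These bounds hold up to the explosion time and so exclude explosion. Uniqueness follows because the drift is locally Lipschitz. By Jensen's inequality, $E\exp\{p(WB^*)_k\}\le C_p$ for every $p$.

Now let Assumptions 1, 2 and 4 hold, and fix $k$. Put $\omega_l=(M^{-1})_{kl}$, $y_l=x_l/d_l$, $H=\sum_l\omega_ly_l$ and $H_2=\sum_l\omega_ly_l^2$. Since $Md\ge\mathbf 1$, we have $\sum_l\omega_l\le d_k\le K$. Also $\omega_k\ge1/K$ and $d_l\ge1/K$. So $H\ge x_k/K^2$ and $H^2\le KH_2$.

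The off-diagonal entries of $M$ are non-positive, and $\omega^\top M\ge0$. The inequality $2y_ly_j\le y_l^2+y_j^2$ therefore gives
$$\sum_{l,j}\omega_lM_{lj}d_jy_ly_j\ge\frac12\sum_l\omega_l(Md)_ly_l^2+\frac12\sum_j(\omega^\top M)_jd_jy_j^2\ge\frac{H_2}2.$$
Thus the generator $\mathcal L$ satisfies $\mathcal LH\le CH-H_2/2$. The quadratic variation of $H$ grows at rate at most $K^2H_2$. With $\lambda=K^{-3}$,
$$\mathcal Le^{\lambda H}\le\lambda e^{\lambda H}(CH-H_2/4)\le C-cH^2e^{\lambda H}.$$
Jensen's inequality and Assumption 4 give $Ee^{\lambda H(x(0))}\le K$. Itô's formula, stopping and Fatou's lemma then give $Ee^{\lambda H(x(t))}\le C$ for $t\le1$.

Next let $F=\exp(\lambda H-a/t)$, extended by zero at $t=0$. Then
$$(\partial_t+\mathcal L)F\le C+(at^{-2}-cH^2)F.$$
The last term is positive only if $H<(a/c)^{1/2}/t$. For a large constant $a$, this implies $F\le e^{-1/t}$. Hence $(\partial_t+\mathcal L)F\le C$, and $Ee^{\lambda H(x(1))}\le C$ for *every* starting point. The Markov property completes the proof. ∎

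### A local expansion

The path $z-\sigma\circ B$ solves an ordinary differential equation, so $z$ is pathwise smooth in $(\theta,x)$. Proposition 1 and (3) also hold with $4K$ in place of $2K$. They dominate the derivatives of $z$ locally uniformly, which justifies differentiating under expectations throughout $\Theta_{\mathcal S}$.

Let $\eta$ be a direction in the coordinates of $\Theta_{\mathcal S}$, with components $\eta(R_k)$, $\eta(\sigma_k^2)$ and $\eta(a_{kl})$. We set $\eta(a_{kl})=0$ off the pattern. Let $\eta_0$ be the largest modulus among all the $R$ and $\sigma^2$ components.

**Lemma 1.** *There is $\varrho\ge3$, depending only on $(s,K,D)$, with the following property. For $\theta\in\Theta_{\mathcal S}$ and $k\le N$, there is a convex combination $h(x)$ of the functions $1+x_j$ such that, for all $\eta$, all $t\le D$ and all $x$ with $\mu:=\max_{j\in U_k}x_j\le1$,*
$$\Big|\partial_\eta m_{k,1}-t\eta(R_k)-\sum_l\eta(a_{kl})x_l\int_0^te^{r_l\tau}d\tau\Big|\le Cth(x)\mu(\eta_0+\mu\|\eta\|),$$
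$$\big|\partial_\eta m_{k,2}-t\eta(\sigma_k^2)-2t^2R_k\eta(R_k)\big|\le Cth(x)\mu\|\eta\|.$$

*Proof.* Write a dot for $\partial_\eta$. The path $\dot z$ solves the linear equation of Proposition 1(b), with $\xi=x\circ e^z$ and
$$f_j=\eta(R_j)t+\frac{\eta(\sigma_j^2)}{2\sigma_j}B_j+\sum_{l\in S_j}\eta(a_{jl})\int_0^tx_le^{z_l}.$$
By (3), $\dot z^*\le\|\eta\|W'\Xi$. Here $W'\ge0$ depends only on $\theta$ and $\mathcal S$, and $\|W'\|_{\rm row}\le C$. Put
$$G=\sum_{j\in S_k^2}\{e^{2(W\Xi)_j}+(W'\Xi)_j\}.$$
By Proposition 1(a), we can choose $\varrho$ so that $\sum_{l\notin U_k}W_{jl}\le1/6$ for $j\in S_k^2$. Since $x_l\le1$ on $U_k$, the weighted arithmetic–geometric mean inequality gives
$$\exp[6\{W\log(1+x)\}_j]\le C\Big(1+6\sum_{l\notin U_k}W_{jl}x_l\Big).$$
Jensen's inequality gives $\{W'\log(1+x)\}_j^3\le C\{W'(1+x)\}_j$. Hence $EG^3\le Ch(x)$ for a convex combination $h$ as in the statement.

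For $l\in S_k$, write $z_l=z_l^\circ+y_l$, where $z_l^\circ=R_lt+\sigma_lB_l$ and $y_l=\sum_{j\in S_l}a_{lj}x_j\int_0^te^{z_j}$. On $[0,D]$,
$$|z_l^\circ|+e^{z_l^\circ}+e^{z_l}\le CG,\quad|\dot z_l^\circ|\le CG\eta_0,\quad|y_l|\le Ct\mu G,\quad|\dot y_l|\le Ct\mu G^2\|\eta\|.$$
Consequently $|e^{z_l}-e^{z_l^\circ}|\le C\mu G^2$ and $|e^{z_l}\dot z_l|\le CG^3(\eta_0+\mu\|\eta\|)$. The first claim now follows from $Ee^{z_l^\circ(\tau)}=e^{r_l\tau}$ and
$$\partial_\eta m_{k,1}=t\eta(R_k)+\sum_{l\in S_k}x_l\int_0^tE\{\eta(a_{kl})e^{z_l}+a_{kl}e^{z_l}\dot z_l\}\,d\tau.$$
For the second, $m_{k,2}=t\sigma_k^2+t^2R_k^2+E(2z_k^\circ y_k+y_k^2)$. The derivative of the last term has modulus at most $Ct\mu\|\eta\|EG^3$. ∎

This fixes $\varrho$ and $s_0$. In the next two proofs, constants do not depend on $\epsilon$ unless they carry it as a subscript. Both proofs hold for all sufficiently small $\epsilon$. Afterwards we fix one such $\epsilon\le1/(12s)$ and absorb it into the constants.

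### Proof of Proposition 3

We may assume that $T$ exceeds any given constant.

*Step 1: upper tails.* For $L\ge1$ and integers $\ell\ge0$, put
$$Y_\ell=\sum_{t_i\in[\ell,\ell+1)}\Delta_i\{1+x_j(t_i)-L\}^+.$$
The weights sum to at most $1+D$. Convexity and Proposition 2 give
$$E\{e^{c_0Y_\ell/(1+D)}\mid\mathcal F_{\ell-1}\}\le1+Ce^{-c_0L},$$
where $\mathcal F_{-1}$ is trivial. The variable $Y_\ell$ is $\mathcal F_{\ell+1}$-measurable. Iterating over even and odd $\ell$ separately and using Cauchy–Schwarz, we get $E\exp(c\sum_\ell Y_\ell)\le\exp(CTe^{-c_0L})$. Therefore
$$P\big[\nu_n\{(1+x_j-L)^+\}>Ce^{-c_0L}\big]\le\exp(-Te^{-c_0L}).\tag{4}$$
The same proof applies to the continuous time average over $[0,T]$. Proposition 2 also gives $E\nu_n\{(1+x_j-L)^+\}\le Ce^{-c_0L}$. For $L=\epsilon^{-1/2}$ and small $\epsilon$, we have $Ce^{-c_0L}\le\epsilon^2p_\epsilon$. This settles the second richness condition.

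*Step 2: good times.* Apply (2) on $[0,T]$ with $u'\equiv\log\tilde x$ and $f'=\log\tilde x+Rt$. This gives
$$\Big|\int_0^T\{x(t)-\tilde x\}dt\Big|\le M^{-1}\{|u(0)-\log\tilde x|+\sigma\circ B^*\}.$$
Combine this with Assumptions 3 and 4, Gaussian tails, and the continuous version of (4) for a large constant $L$. Outside an event of probability $CNe^{-cT}$, for all $j$,
$$\int_0^Tx_j\,dt\ge\frac T{2K},\qquad\int_0^T(x_j-L)^+dt\le\frac T{8K}.\tag{5}$$
On (5), we have $\int_0^Tx_j\le CT$, and $x_j\ge1/(4K)$ for a total time of at least $c_1T$, where $c_1=1/(8KL)$.

Fix $U$ and $l\in U$. Call a state *good* if $x_l\ge1/(4K)$ and $\sum_{j\in U}(Wx)_j\le C_1$. Let $T_g$ be the time spent in good states during $[0,T-3D]$. For a large constant $C_1$, Markov's inequality in time shows that $T_g\ge c_1T/4$ on (5).

*Step 3: reaching a rare state.* Let $g=g_{U,l}$, start from a good state, and fix $\tau\in[D,3D]$. Define $\gamma$ by $\gamma_l\tau=\frac32\log\epsilon$, by $\gamma_j\tau=4\log\epsilon$ for the other $j\in U$, and by $\gamma_j=0$ outside $U$. For $g=g_U$, take $\gamma_l\tau=4\log\epsilon$ as well.

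Let $P_\gamma$ be the law on $[0,3D]$ with this extra drift. By (3), with $P_\gamma$-probability at least $1/2$, we have $|z_j(\tau)-\gamma_j\tau|\le C$ for all $j\in U$. At the start, $x_j\le C_1$ on $U$ and $x_l\ge1/(4K)$. So for small $\epsilon$ this event implies $g(x(\tau))=1$.

By the Cameron–Martin formula, $E(dP_\gamma/dP)^2=\exp(3D\sum_j\gamma_j^2/\sigma_j^2)$. Cauchy–Schwarz yields
$$P\{g(x(\tau))=1\}\ge\pi_\epsilon:=\exp(-C\log^2\epsilon).$$

*Step 4: counting visits.* For $a\in[0,3D)$, consider the times $a_\ell=a+3D\ell\le T-3D$ with $\ell\ge0$. Now put
$$Y_\ell=\sum_{t_i\in[a_\ell+D,\,a_\ell+3D)}\Delta_i\,g(x(t_i)).$$
The weights sum to a number in $[D,3D]$, and $Y_\ell$ is $\mathcal F_{a_\ell+3D}$-measurable. Since $e^{-y}\le1-y/2$ on $[0,1]$, Step 3 gives
$$E\{e^{-Y_\ell/(3D)}\mid\mathcal F_{a_\ell}\}\le\exp\big[-\pi_\epsilon1\{x(a_\ell)\text{ good}\}/6\big].$$
Iterate in $\ell$, use $\sum_\ell Y_\ell\le T\nu_n(g)$, and average over $a$ by Jensen's inequality. The result is
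$$E\exp\big[\{\pi_\epsilon T_g/6-T\nu_n(g)\}/(3D)\big]\le1.$$
So the probability that (5) holds and $\nu_n(g)<c_1\pi_\epsilon/48$ is at most $e^{-c_\epsilon T}$. For small $\epsilon$, $c_1\pi_\epsilon/48\ge2p_\epsilon$.

Since $|\mathcal G|\le CN^{s_0}$, all $g$ satisfy $\nu_n(g)\ge2p_\epsilon$ outside an event of probability $CN^{s_0}e^{-c_\epsilon T}$. When this probability is at most $1/2$, also $E\nu_n(g)\ge p_\epsilon$. ∎

### Proof of Proposition 4

Let $\theta\in\Theta_{\mathcal S}$, $U\supseteq U_k$ with $|U|\le s_0$, and $l\in U$. On the support of $g_U$, we have $\mu\le\epsilon^3$. On the support of $g_{U,l}$, we have $\epsilon^2/2\le x_l\le\epsilon$, $\mu\le x_l$, and $x_j\le2\epsilon x_l$ for $j\in U\setminus\{l\}$. Richness gives $\nu(x_lg_{U,l})\ge\epsilon^2p_\epsilon/2$. For every convex combination $h$ of the functions $1+x_j$, it also gives
$$\nu(g_Uh)\le2\epsilon^{-1/2}\nu(g_U),\qquad\nu(x_lg_{U,l}h)\le2\epsilon^{-1/2}\nu(x_lg_{U,l}).$$
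Integrating Lemma 1 therefore yields
$$\begin{aligned}
\partial_\eta\Phi_{k,g_U,1}/\nu(g_U)&=\eta(R_k)+O(\epsilon^{5/2}\|\eta\|),\\
\partial_\eta\Phi_{k,g_U,2}/\nu(g_U)&=\eta(\sigma_k^2)+O(|\eta(R_k)|+\epsilon^{5/2}\|\eta\|),\\
\partial_\eta\Phi_{k,g_{U,l},1}/\nu(x_lg_{U,l})&=\kappa\,\eta(a_{kl})+O(\epsilon^{-2}\eta_0+\epsilon^{1/2}\|\eta\|).
\end{aligned}\tag{6}$$
Here $\kappa\in[c,C]$ is a weighted average of $t^{-1}\int_0^te^{r_l\tau}d\tau$.

Now take $\theta\in\Theta_{\mathcal S}$ and $\theta'\in\Theta_{\mathcal S'}$. Define $\theta''$ by taking $R$ and $\sigma^2$ from $\theta$, and choosing $a_{kl}''$ from $\{a_{kl},a_{kl}'\}$ with the smaller modulus if $k\ne l$ and the larger modulus if $k=l$. The segment from $\theta$ to $\theta''$ stays in $\Theta_{\mathcal S}$, with the weights $d$ of $\theta$. Likewise, the segment from $\theta''$ to $\theta'$ stays in $\Theta_{\mathcal S'}$. Each coordinate changes on at most one of the two segments.

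Put $\delta=\|\theta-\theta'\|$ and $\psi=\|\Phi(\theta)-\Phi(\theta')\|$. Let $\delta_0$ be the largest difference among the $R$ and $\sigma^2$ coordinates. Integrate (6) along both segments, with $U=U_k\cup U_k'$. The first two lines, and then the third, give
$$\delta_0\le C_\epsilon\psi+C\epsilon^{5/2}\delta,\qquad\delta\le C_\epsilon\psi+C\epsilon^{-2}\delta_0+C\epsilon^{1/2}\delta.$$
Hence $\delta\le C_\epsilon\psi+C\epsilon^{1/2}\delta$, which proves the first claim for small $\epsilon$.

If $\mathcal S'=\mathcal S$, only components of $\Phi_{\mathcal S}$ were used. The same argument applied directly to (6) gives $\|\eta\|\le C_\epsilon\|\partial_\eta\Phi_{\mathcal S}\|$. Since $\partial_\theta\Phi_{\mathcal S}$ is square, this is the bound on its inverse. ∎

## Appendix B. Proof of Theorems

We use four standard results.

- **Girsanov's theorem** (Liptser and Shiryaev, 2001, Chapter 7). Two non-explosive equations (1) with the same $\sigma$ and initial law have equivalent path laws on $[0,t]$. Their Kullback–Leibler divergence is $\sum_k(2\sigma_k^2)^{-1}E\int_0^t\delta_k^2$, where $\delta$ is the difference of the drifts and $E$ refers to the first law.
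- **Testing bound** (Tsybakov, 2009, Theorem 2.5). Suppose that $P_0,\dots,P_N$, with $N\ge2$, have parameters at pairwise distance at least $\gamma$, and that ${\rm KL}(P_k,P_0)\le(\log N)/16$ for all $k$. Then every estimator errs by at least $\gamma/2$ with probability at least $1/4$ under one of them.
- **Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). The variance of a function of independent inputs is at most half the sum of its mean squared changes when one input is resampled.
- **Martingale central limit theorem** (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it). Suppose that the summed conditional variances of a martingale difference array converge in probability to a constant, and that its summed fourth moments tend to zero. Then its sum is asymptotically centred normal with that variance.

### Proof of Theorem 1

(i) Fix $\theta\in\Theta$, a starting point $x$ and $t\le D$. Let $z'$ be driven by an independent Brownian motion $B'$. By (2) on $[0,t]$,
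$$\|z_k-m_{k,1}\|_p\le\|z_k-z_k'\|_p\le\sum_jW_{kj}\sigma_j\|(B_j-B_j')^*\|_p\le C(pt)^{1/2}.$$
So $\bar z=z_k-m_{k,1}$ is sub-Gaussian with variance proxy $Ct$, and $\bar z^2-E\bar z^2$ is sub-exponential with scale $Ct$.

Put $h_k(x)=\{W(1+x)\}_k\ge1$. By (3), $m_{k,1}^2\le Ch_k(x)$. Since $z_k^2-m_{k,2}=2m_{k,1}\bar z+\bar z^2-E\bar z^2$, Cauchy–Schwarz gives, for $q=1,2$ and $|\lambda|\le c$,
$$Ee^{\lambda(z_k^q-m_{k,q})}\le e^{C\lambda^2th_k(x)},\qquad\operatorname{var}(z_k^q)\le Cth_k(x).\tag{7}$$
As $0\le g\le1$, the Markov property yields
$$E\exp\{\lambda T\Psi_{k,g,q}(\theta^0)-C\lambda^2T\nu_n(h_k)\}\le1.$$
When $\nu_n$ is rich, $\nu_n(h_k)\le C$. Chernoff's bound, a union bound and Proposition 3 give, for $0<\delta\le1$,
$$P\{\nu_n\text{ is not rich, or }\|\Psi(\theta^0)\|>\delta\}\le CN^{s_0+1}e^{-cT\delta^2}.\tag{8}$$
Outside this event, Proposition 4 and the definition of $\hat\theta$ give
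$$\|\hat\theta-\theta^0\|\le C\{\|\Psi(\hat\theta)\|+\|\Psi(\theta^0)\|\}\le2C\delta.$$
Take $\delta$ to be a large multiple of $\{(\log2N+y)/T\}^{1/2}$. If this exceeds one, the claim holds because $\Theta$ has diameter at most $4K$.

(ii) Take $R=\sigma^2=\mathbf 1$ and $A^{(0)}=-I$. For $1\le k\le N$, obtain $A^{(k)}$ by placing $\gamma\in(0,1/2]$ in position $(k,k+1)$ of $A^{(0)}$, with indices modulo $N$. These parameters satisfy Assumptions 1–3 with $d_j=2$, and their pairwise distances equal $\gamma$. By Girsanov's theorem and Proposition 2, ${\rm KL}(P_k,P_0)\le C\gamma^2T$. Apply the testing bound with $\gamma=c\min\{1,(\log N/T)^{1/2}\}$. ∎

### Two auxiliary lemmas

Assume now that Assumptions 1–4 hold and $\theta^0\in\Theta_{\mathcal S}$. Let $\mathcal N$ be the ball $\|\theta-\theta^0\|\le c_2:=1/(2sK)$ in the coordinates of $\Theta_{\mathcal S}$. Subtract $c_2$ from each entry of $M(\theta^0)$ in the pattern, and call the result $\bar M$. Then $\bar M(2d)\ge\mathbf 1$ and $M(\theta)\ge\bar M$ on $\mathcal N$. It follows that $\mathcal N\subset\Theta_{\mathcal S}$ and
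$$\bar M^{-1}-M(\theta)^{-1}=\bar M^{-1}\{M(\theta)-\bar M\}M(\theta)^{-1}\ge0.$$
Hence one matrix $\bar W$, with $\|\bar W\|_{\rm row}\le C$, dominates $W(\theta)$ throughout $\mathcal N$.

Let $F(t,x,\theta)$ be a function that may also depend on the Brownian motion driving $z$. Let $X$ range over the positive random vectors that are independent of this motion and satisfy $\max_jEe^{c_0X_j}\le2C_0$. Define
$$\langle F\rangle_p=\sup_{0<t\le D}\sup_X\Big\|\sup_{\theta\in\mathcal N,\ 0<x\le X}|F|\Big\|_p,\qquad[F]_p=\langle F\rangle_p+\sum_\alpha\langle\partial_\alpha F\rangle_p+\sum_{\alpha,\beta}\langle\partial_\alpha\partial_\beta F\rangle_p.$$
The sums run over *all* coordinates of $(\theta,x)$. For $a\ge0$, write $F\prec t^a$ if $[t^{-a}F]_p\le C_p$ for every $p$.

By Hölder's inequality, exponents add under products. By Minkowski's inequality, integration in time raises the exponent by one. Expectation over the Brownian motion preserves it, and so does a sum of boundedly many terms. Clearly $R_k$, $a_{kl}$, $\sigma_k$, $x_l$ and every $g\in\mathcal G$ are $\prec1$, and $B_k\prec t^{1/2}$.

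**Lemma 2.** *Put $\rho_k=z_k-t(R+Ax)_k-\sigma_kB_k$. Then*
$$z_k\prec t^{1/2},\qquad e^{z_k}-1\prec t^{1/2},\qquad\rho_k\prec t^{3/2},\qquad b_{k,1}\prec t^{3/2},\qquad b_{k,2}\prec t^2.$$
*Consequently $m_{k,q}\prec t$ and $\operatorname{cov}(z_k^q,z_{k'}^{q'})\prec t$.*

*Proof.* With $\mathsf a_{kl}=a_{kl}x_l\prec1$, we have
$$z_k=R_kt+\sigma_kB_k+\sum_{l\in S_k}\mathsf a_{kl}\int_0^te^{z_l}.$$
Let stars denote suprema over $[0,t]$. By (3) with $\bar W$ and Jensen's inequality, $\langle e^{z_k^*}\rangle_p\le C_p$. The equation then gives $\langle t^{-1/2}z_k^*\rangle_p\le C_p$.

Both $\partial_\alpha z$ and $\partial_\alpha\partial_\beta z$ solve the linear equation of Proposition 1(b) with $\xi=x\circ e^z$. Their forcing terms are
$$f^\alpha_k=t\,\partial_\alpha R_k+B_k\,\partial_\alpha\sigma_k+\sum_{l\in S_k}\partial_\alpha\mathsf a_{kl}\int_0^te^{z_l},$$
$$f_k^{\alpha\beta}=B_k\,\partial_\alpha\partial_\beta\sigma_k+\sum_{l\in S_k}\int_0^te^{z_l}\big(\partial_\alpha\partial_\beta\mathsf a_{kl}+\partial_\alpha\mathsf a_{kl}\,\partial_\beta z_l+\partial_\beta\mathsf a_{kl}\,\partial_\alpha z_l+\mathsf a_{kl}\,\partial_\alpha z_l\,\partial_\beta z_l\big).$$
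For each $j$, only boundedly many $f_j^\alpha$ are non-zero. Hence
$$\sum_\alpha\langle t^{-1/2}(\partial_\alpha z_k)^*\rangle_p\le\sum_j\bar W_{kj}\sum_\alpha\langle t^{-1/2}(f_j^\alpha)^*\rangle_p\le C_p.$$
Hölder's inequality now gives $\sum_{\alpha,\beta}\langle t^{-1/2}(f_j^{\alpha\beta})^*\rangle_p\le C_p$, and the same argument bounds the second derivatives. So $z_k\prec t^{1/2}$, and the chain rule gives $e^{z_k}-1\prec t^{1/2}$.

The remaining claims follow from the rules above and the identities
$$\rho_k=\sum_{l\in S_k}\mathsf a_{kl}\int_0^t(e^{z_l}-1),\qquad b_{k,1}=E\rho_k,\qquad b_{k,2}=E\big[2\sigma_kB_k\rho_k+\{t(R+Ax)_k+\rho_k\}^2\big].$$
∎

**Lemma 3.** *For $T\ge1$ and deterministic $F(t,x)$, continuously differentiable in $x$,*
$$\|\nu_n(F)-E\nu_n(F)\|_2\le CT^{-1/4}\Big(\langle F\rangle_8+\sum_j\langle\partial_{x_j}F\rangle_8\Big).$$

*Proof.* The independent inputs are $x(0)$, labelled $a=0$, and the Brownian increments on $[a-1,a]$ for $a=1,\dots,\lceil T\rceil$. Resample input $a$ and call the new solution $x'$. The terms with $t_i<a$ change $T\nu_n(F)$ by at most $C\langle F\rangle_8$ in $L^2$, because only those with $t_i>a-1$ are affected.

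For $t_i\ge a$, put
$$\Lambda_{ij}=\sum_{l\in S_j}\int_{t_i}^{t_{i+1}}|x_l-x_l'|\,dt,\qquad H_{ij}=\sup_{0<y\le\max\{x(t_i),x'(t_i)\}}|\partial_{x_j}F(\Delta_i,y)|.$$
By Proposition 2, $\|\Lambda_{ij}\|_p\le C_p\Delta_i$ and $\|H_{ij}\|_8\le\langle\partial_{x_j}F\rangle_8$. Each entry of $u(a)-u'(a)$ is bounded in every $L^p$, by (3) if $a\ge1$ and by Assumption 4 if $a=0$. Proposition 1(c) therefore gives
$$\Big\|\sum_{t_i\ge a}\Lambda_{ij}\Big\|_p\le C_p.\tag{9}$$

For $t\in[t_i,t_{i+1}]$, let $\zeta$ and $\zeta'$ be the increments of $u_j$ and $u_j'$ since $t_i$. Let $Z$ be the largest of their moduli on this interval. The noise cancels, so $|\zeta-\zeta'|\le K\Lambda_{ij}$. Writing $x_j(t_i)=x_j(t)e^{-\zeta}$, and similarly for $x'$, we get
$$|x_j(t_i)-x_j'(t_i)|\le e^Z|x_j(t)-x_j'(t)|+Kx_j'(t_i)e^{2Z}\Lambda_{ij}.$$
Integration in $t$ gives $\Delta_i|x_j(t_i)-x_j'(t_i)|\le G_{ij}\Lambda_{ij}$, with $G_{ij}=e^Z+KDx_j'(t_i)e^{2Z}$. By (3) and Proposition 2, $\|G_{ij}\|_p\le C_p$.

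So the terms with $t_i\ge a$ change $T\nu_n(F)$ by at most $\sum_j\sum_iH_{ij}G_{ij}\Lambda_{ij}$. By Hölder's inequality and (9),
$$\Big\|\sum_iH_{ij}G_{ij}\Lambda_{ij}\Big\|_2\le\Big\|\Big(\sum_i\Lambda_{ij}\Big)^{3/4}\Big\|_4\Big(\sum_iEH_{ij}^4G_{ij}^4\Lambda_{ij}\Big)^{1/4}\le CT^{1/4}\langle\partial_{x_j}F\rangle_8.$$
There are at most $3T$ inputs. The Efron–Stein inequality thus bounds the variance of $\nu_n(F)$ by $CT\cdot T^{-2}\cdot T^{1/2}$ times the square of the bracket in the statement. ∎

### Proof of Theorem 2

*Linearization.* Theorem 1 and Assumption 5 give $P(\hat{\mathcal S}=\mathcal S)\to1$. Let $\delta$ be a large multiple of $\{\log(2NT)/T\}^{1/2}$, so that $\delta=o(T^{-1/4})$. Let $\Omega$ be the event that $\hat{\mathcal S}=\mathcal S$, that $\nu_n$ is rich, and that $\|\Psi(\theta^0)\|\le\delta$. By (8), $P(\Omega)\to1$.

On $\Omega$, Proposition 4 gives $\|\tilde\theta-\theta^0\|\le C\delta$. So $\tilde\theta$ is eventually interior to $\mathcal N$. The Jacobian of $\Psi_{\mathcal S}$ is invertible there, so $\Psi_{\mathcal S}$ is locally an open map. Minimality then forces $\Psi_{\mathcal S}(\tilde\theta)=0$.

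For a component $\alpha=(k,g,q)$, Lemma 2 gives $g\,t^{-1}m_{k,q}\prec1$. Put $Q_\alpha=\sum_{\beta,\beta'}\sup_{\mathcal N}|\partial_\beta\partial_{\beta'}\Psi_\alpha|$. Minkowski's inequality and Lemma 3 give
$$\|Q_\alpha\|_2\le C,\qquad\sum_\beta\|\{J(\theta^0)-J_0\}_{\alpha\beta}\|_2\le CT^{-1/4}.\tag{10}$$
Propositions 3 and 4, applied to $E\nu_n$, give $\|J_0^{-1}\|_{\rm row}\le C$.

By Taylor's formula, on $\Omega$ we have $J_0(\tilde\theta-\theta^0)=\Psi_{\mathcal S}(\theta^0)+\mathcal E$, where
$$|\mathcal E_\alpha|\le C\delta^2Q_\alpha+C\delta\sum_\beta|\{J(\theta^0)-J_0\}_{\alpha\beta}|.$$
Hence
$$\max_\alpha\|(J_0^{-1}\mathcal E)_\alpha1_\Omega\|_2\le C(\delta^2+\delta T^{-1/4})=o(T^{-1/2}).\tag{11}$$
Each $T\Psi_\alpha(\theta^0)$ is a sum of martingale differences. By Lemma 2, their $L^4$ norms are at most $C\Delta_i^{1/2}$. Therefore
$$\max_\alpha\|(\tilde\theta-\theta^0)_\alpha1_\Omega\|_2\le CT^{-1/2}.\tag{12}$$

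*Normal limit.* Put $w^\top=v^\top J_0^{-1}$, so that $|w|_1\le C$. By (11),
$$T^{1/2}v^\top(\tilde\theta-\theta^0)=T^{1/2}w^\top\Psi_{\mathcal S}(\theta^0)+o_p(1).$$
The leading term is a martingale sum. The fourth moments of its increments add up to at most $CT^{-2}\sum_i\Delta_i^2\le C/T$. Its conditional variances add up to $w^\top\Sigma(\theta^0)w$. By Lemmas 2 and 3, this is within $CT^{-1/4}$ in $L^2$ of $w^\top\Sigma_0w=v^\top Vv\le C$. The martingale central limit theorem applies along every subsequence on which $v^\top Vv$ converges. This proves the normal approximation.

*Variance estimation.* Put $\tilde w^\top=v^\top J(\tilde\theta)^{-1}$. Then
$$(\tilde w-w)^\top=w^\top\{J_0-J(\tilde\theta)\}J(\tilde\theta)^{-1}.$$
By Proposition 4 and (10), $|\tilde w-w|_1=o_p(1)$. On $\Omega$, all entries of $\Sigma(\tilde\theta)$ are bounded by $C$, by (7) and richness. Lemma 2 gives $\|\{\Sigma(\tilde\theta)-\Sigma(\theta^0)\}_{\alpha\beta}1_\Omega\|_2\le C\delta$. It follows that
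$$v^\top\tilde Vv=\tilde w^\top\Sigma(\tilde\theta)\tilde w=w^\top\Sigma(\theta^0)w+o_p(1)=v^\top Vv+o_p(1).$$

*Non-degeneracy.* We use a Cramér–Rao argument. For fixed $(t,x)$, consider the path functional
$$F=\sum_{\alpha=(k,g,q)}w_\alpha g(x)\{z_k(t)^q-m_{k,q}(t,x;\theta^0)\}.$$
The squared Hellinger distance is at most the Kullback–Leibler divergence. Cauchy–Schwarz therefore gives
$$|E_\theta F-E_{\theta^0}F|^2\le2(E_\theta F^2+E_{\theta^0}F^2)\,{\rm KL}(P_{\theta^0},P_\theta).$$
Let $\theta\to\theta^0$ along the coordinate $\beta=a_{jl}$. By Girsanov's theorem, at $\theta=\theta^0$,
$$|\partial_\beta E_\theta F|^2\le C\,E_{\theta^0}F^2\cdot E_{\theta^0}\int_0^tx_l(\tau)^2d\tau.$$
For $\beta=R_j$, replace $x_l(\tau)$ by one. Now $v_\beta=(w^\top J_0)_\beta=E\nu_n(t^{-1}\partial_\beta E_\theta F)$, while $E\nu_n(t^{-1}E_{\theta^0}F^2)=w^\top\Sigma_0w$. Cauchy–Schwarz and Proposition 2 give $v_\beta^2\le Cv^\top Vv$. ∎

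### Proof of Theorem 3

Lemma 3 gives $\Gamma_k-E\Gamma_k=o_p(1)$. Since $e^{z_l}-1\prec t^{1/2}$, we also have $E\Gamma_k-I_k=O(\Delta_{\max}^{1/2})$. The entries of $I_k$ are bounded by Proposition 2.

For the lower bound on the eigenvalues, let $\|\eta\|=1$. If the first entry of $\eta$ has modulus at least $2s\epsilon^3$, then $|\eta^\top\phi_k|\ge s\epsilon^3$ on the support of $g_{U_k}$. Otherwise the entry belonging to some $l\in S_k$ has modulus one. In that case
$$|\eta^\top\phi_k|\ge\epsilon^2/2-3s\epsilon^3\ge\epsilon^2/4$$
on the support of $g_{U_k,l}$. As $E\nu_n$ is rich, $\eta^\top E\Gamma_k\,\eta\ge c$ in both cases.

We next replace $\tilde\theta$ by $\theta^0$ in the corrections. On $\Omega$,
$$|b_{k,q}(\cdot\,;\tilde\theta)-b_{k,q}(\cdot\,;\theta^0)|\le\sum_\alpha|\tilde\theta_\alpha-\theta^0_\alpha|\sup_{\mathcal N}|\partial_\alpha b_{k,q}|.$$
Apply Hölder's inequality to each term, using (12) and Lemma 2. The replacement changes $\check\vartheta_k$ by
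$$O_p\Big(T^{-3/2}\sum_i\Delta_i^{3/2}\Big)=O_p\{(\Delta_{\max}/T)^{1/2}\},$$
and changes $\check\sigma_k^2$ by
$$O_p\Big(n^{-1}T^{-1/2}\sum_i\Delta_i\Big)=O_p\{(\Delta_{\max}/n)^{1/2}\}.$$
Both changes are negligible.

Put $B_{i,k}=B_k(t_{i+1})-B_k(t_i)$. At $\theta^0$, Lemma 2 gives
$$z_{i,k}-b_{k,1}=\Delta_i\phi_k(x(t_i))^\top\vartheta_k^0+\sigma_kB_{i,k}+e_{i,1},\qquad z_{i,k}^2-b_{k,2}=\sigma_k^2B_{i,k}^2+e_{i,2},$$
where the $e_{i,q}$ are martingale differences with $\|e_{i,q}\|_4\le C\Delta_i^{3/2}$. By orthogonality, they contribute errors of the same two negligible orders. Up to $o_p(1)$, the two statistics in the theorem therefore equal
$$T^{-1/2}I_k^{-1/2}\sum_i\phi_k(x(t_i))B_{i,k}\qquad\text{and}\qquad(2n)^{-1/2}\sum_i(B_{i,k}^2/\Delta_i-1).$$

The summed conditional covariances of these martingales are $I_k^{-1/2}\Gamma_kI_k^{-1/2}$, which tends to $I$ in probability, and $1$. The conditional cross-covariances vanish, both between the two sums and between different species. The summed fourth moments are $O(T^{-1}+n^{-1})$. The martingale central limit theorem and the Cramér–Wold device give the joint limit.

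Finally, $T/n\le\Delta_{\max}\to0$, so $T^{1/2}(\check\sigma_k^2-\sigma_k^2)=o_p(1)$. The same limit therefore holds with $\check r_k=\check R_k+\check\sigma_k^2/2$ and $r_k$ in place of $\check R_k$ and $R_k$. ∎
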